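# A nearly optimal Bennett inequality for heterogeneous random variables with applications to portfolio risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tail bound is established for sums of independent random variables, each with its own mean, variance and ceiling. It is never larger than Jebara's refinement of Bennett's inequality or than the sharper inequality of Bentkus. If $V$ is the true worst-case probability, the bound is at most $CV\ln^3(e/V)$ with an absolute constant $C$, for all parameters and all thresholds. The earlier inequalities can be of order $\sqrt V$ or larger, already for two variables. The proof gives an explicit formula that determines $V$ up to logarithmic factors. We apply the result to the choice of a portfolio with nearly minimal worst-case shortfall probability.

## 1. Introduction

This article concerns the largest probability with which a sum of independent random variables can exceed its mean by a given amount, when only the mean, variance and ceiling of each summand are known. For identical summands, known inequalities come close to this probability. For heterogeneous summands they can miss half of its exponent. We determine it in all cases up to a power of its logarithm.

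Throughout, $X_1,\dots,X_n$ are independent, with $\mathrm E[X_i]=\mu_i$, $\mathrm{Var}[X_i]=\sigma_i^2>0$ and $X_i\le M_i$. Write
$$Y_i=X_i-\mu_i,\qquad s_i=M_i-\mu_i,\qquad S=\sum_iY_i,\qquad v=\sum_i\sigma_i^2 .$$
The average exceeds its mean by at least $t$ when $S\ge x$ with $x=nt$. Let $V(x)$ be the supremum of $\Pr(S\ge x)$ over all such variables. We begin with the classical estimate [2].

**Theorem 1.1 (Bennett, 1962).** *If $s_i\le s$ for all $i$, then for $x>0$*
$$\Pr(S\ge x)\le e^{x/s}\Big(1+\frac{xs}{v}\Big)^{-x/s-v/s^2}\le\Big(\frac{ev}{xs}\Big)^{x/s}.$$

Jebara [10] keeps the individual ceilings.

**Theorem 1.2 (Jebara, 2018).** *For $x>0$ and $\lambda\ge0$,*
$$\Pr(S\ge x)\le \mathrm{Je}(x,\lambda):=e^{-\lambda x}\prod_{i=1}^n\Big(1+\frac{\sigma_i^2}{s_i^2}\big(e^{\lambda s_i}-1-\lambda s_i\big)\Big).$$

His main theorem specifies $\lambda$ through Lambert's function. Barlow and Sherlock [1] give related exponential bounds. To go beyond exponential bounds, put
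$$a_i=\frac{\sigma_i^2}{s_i},\qquad d_i=s_i+a_i,\qquad p_i=\frac{a_i}{d_i},\qquad q_i=1-p_i,\qquad w_i=p_id_i^2=\frac{\sigma_i^2}{q_i}.$$
Let $\xi_i$ be independent Bernoulli($p_i$) variables, and set $\theta_i=d_i\xi_i-a_i$ and $T=\sum_i\theta_i$. Thus $\theta_i$ takes the values $s_i$ and $-a_i$, with mean zero and variance $\sigma_i^2$. The next result is from [3, Theorem 2.2] and builds on a method of Eaton [5] and Pinelis (see [14]).

**Theorem 1.3 (Bentkus, 2004).** *For $x>0$,*
$$\Pr(S\ge x)\le \mathrm{Be}(x):=\inf_{u>0}u^{-2}\,\mathrm E(T-x+u)_+^2 .$$

This improves every exponential-moment bound based on the same data. It is the best bound known to us for general parameters, so it is our benchmark. Talagrand [16] and Fan, Grama and Liu [6] restore the factors missing from Hoeffding's inequalities [9] in ranges of Gaussian behaviour. Pinelis [14] and Light [12] use higher moments. When only means and floors are known, the worst-case upper tail was recently found by Ling [13].

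This article proves a bound that is at most $\mathrm{Be}(x)$ and lies within a factor $C\ln^3(e/V(x))$ of $V(x)$. Bentkus's bound has no such guarantee, even when combined with Fuk–Nagaev truncation [7].

Section 2 states and proves the main theorem, using three estimates from the appendices. Sections 3 and 4 compare it with earlier bounds in the homogeneous and heterogeneous cases. Section 5 treats portfolios, and Section 6 concludes. The letters $C$ and $c$, when used as constants, denote positive absolute constants that may change from line to line.

## 2. A nearly optimal inequality

We use two quantities. The first is explicit. Define the random nonincreasing function
$$\Phi(b)=\min\Big\{1,\ \frac1{b^2}\sum_{i:\,d_i\ge b}w_i(1-\xi_i)\Big\}\quad(b>0),\qquad \Phi(b)=1\quad(b\le0),$$
and put
$$Q(x)=\mathrm E\,\Phi(x-T).$$
In words, suppose that $T$ falls short of $x$ by $b$. A summand at its lower value may then make up the shortfall by a partial jump, at the price given by Chebyshev's inequality, provided its ceiling leaves room.

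The second quantity is recursive. Let $\mathcal P_i$ be the set of laws with $Y\le s_i$, $\mathrm EY=0$ and $\mathrm EY^2=\sigma_i^2$. For nondecreasing $f\ge0$ put
$$(\mathcal A_if)(y)=\sup_{Y\in\mathcal P_i}\mathrm Ef(y+Y),\qquad B(x)=\big(\mathcal A_1\cdots\mathcal A_n\mathbf 1_{[x,\infty)}\big)(0).$$
This is the dynamic programme in which each law may depend on earlier outcomes. Such relaxations are standard; see [15] for a recent use. What is new is the comparison of $B$ with $Q$ and $V$. All our statements hold for every order of the operators.

We state the homogeneous case first.

**Theorem 2.1.** *Let $s_i=s$ and $\sigma_i=\sigma$ for all $i$, and let $N$ be binomial with parameters $n$ and $p=\sigma^2/(\sigma^2+s^2)$. For $0<x\le ns$, write $np+(1-p)x/s=k+\delta$ with $k$ an integer and $0<\delta\le1$. Then*
$$\frac{Q}{C\ln(e/Q)}\le V(x)\le CQ\ln^2(e/Q),\qquad Q=\Pr(N>k)+\Pr(N=k)\min\Big\{1,\frac{(n-k)p}{\delta^2}\Big\}.$$

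This follows by evaluating $Q(x)$ in our main theorem.

**Theorem 2.2.** *Let $0<x\le\sum_is_i$ and $\ell=\ln(e/Q(x))$. For every $\lambda\ge0$,*
$$\Pr(S\ge x)\le B(x)\le \mathrm{Be}(x)\le\mathrm{Je}(x,\lambda).\tag{1}$$
*Moreover,*
$$\frac{Q(x)}{C\ell}\le V(x)\le B(x)\le C\ell^2Q(x),\tag{2}$$
*and consequently*
$$B(x)\le C\,V(x)\ln^3\frac{e}{V(x)}.\tag{3}$$

*Proof.* Note that $Q(x)\ge\prod_ip_i>0$.

*Step 1: the chain (1).* The first inequality follows by conditioning on one variable at a time. For the second we recall Bentkus's comparison. If $f'$ is Lipschitz, then
$$f(z+b)=f(z)+bf'(z)+b^2D_bf(z),\qquad D_bf(z)=\int_0^1(1-r)f''(z+rb)\,dr .$$
For $Y\in\mathcal P_i$, the variable $Z=Y+a_i$ satisfies
$$Z\le d_i,\qquad \mathrm EZ=p_id_i,\qquad \mathrm EZ^2=w_i.\tag{4}$$
For $f(z)=z_+^2$, the quantity $D_bf(z)$ is nondecreasing in $b$. Hence $f(z+Z)\le f(z)+Zf'(z)+Z^2D_{d_i}f(z)$, with equality when $Z\in\{0,d_i\}$. Taking expectations gives
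$$\mathrm E(y+Y)_+^2\le\mathrm E(y+\theta_i)_+^2\qquad(y\in\mathbb R).\tag{5}$$
Iterating (5) from $\mathbf 1\{y\ge x\}\le u^{-2}(y-x+u)_+^2$ gives $B\le\mathrm{Be}$.

Next, $\mathrm{Be}(x)(x-r)_+^2\le\mathrm E(T-r)_+^2$ for all $r$. For $\lambda>0$, integration against $\tfrac12\lambda^3e^{\lambda r}dr$ gives $\mathrm{Be}(x)\le e^{-\lambda x}\mathrm Ee^{\lambda T}$. This is at most $\mathrm{Je}(x,\lambda)$ because $(e^{\lambda y}-1-\lambda y)/y^2$ increases in $y$. The case $\lambda=0$ follows by continuity.

*Step 2: raising one variable.* For bounded $f$, the supremum defining $\mathcal A_if$ does not change if we allow $\mathrm EY^2\le\sigma_i^2$. Indeed, the missing variance can be supplied by mixing in, with arbitrarily small weight, a centred two-point law with upper value $s_i$.

Put $u_i=\sqrt{w_i}/4$ and $\gamma_i(y)=\min\{1,(s_i-y)/u_i\}$. We claim that, for bounded nondecreasing $F\ge0$ and $Y\in\mathcal P_i$,
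$$\mathrm E\big[\gamma_i(Y)\,F(\min\{Y+u_i,s_i\})\big]\le12\,q_i\,(\mathcal A_iF)(0).\tag{6}$$

If $p_i>1/2$, this follows from $\mathrm E\gamma_i(Y)\le s_i/u_i=4q_i/\sqrt{p_i}\le6q_i$ and $F(s_i)\le2\,\mathrm EF(\theta_i)$.

If $p_i\le1/2$, then $u_i\le\sigma_i$, so $\zeta=(\min\{Y+u_i,s_i\})_+$ has $\mathrm E\zeta^2\le2\sigma_i^2$. Let $Y'$ have the law of $\zeta$ with probability $1/3$, and equal $-\mathrm E\zeta/2$ otherwise. Then $Y'\le s_i$, $\mathrm EY'=0$ and $\mathrm EY'^2\le\sigma_i^2$. Thus $\mathrm EF(\zeta)\le3\,\mathrm EF(Y')\le6q_i(\mathcal A_iF)(0)$, which proves (6).

*Step 3: removing variables near their ceilings.* Relabel so that $w_1\ge\dots\ge w_n$, keeping the operators in their original order. Let $B_m$ and $Q_m$ be the functions $B$ and $Q$ of the variables $m,\dots,n$. For $m=n+1$ both equal $\mathbf 1_{(-\infty,0]}$. Put
$$x_m=x-\sum_{j<m}s_j,\qquad P_m=\prod_{j<m}p_j,\qquad v_m=\sum_{j\ge m}\sigma_j^2 .$$
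Restricting the expectation that defines $Q$ to $\xi_1=\dots=\xi_{m-1}=1$ gives
$$P_mQ_m(x_m)\le Q(x).\tag{7}$$
Let $\nu$ be the first index with $v_\nu\ge580\,\ell\,w_\nu$, or $\nu=n+1$ if there is none.

Fix numbers $y_j\le s_j$ with $\sum_jy_j\ge x$. Set
$$\delta_j=s_j-y_j,\qquad \Lambda_m=\sum_{j\le m}\frac{\delta_j}{\sqrt{w_j}},\qquad \Pi_m=\prod_{j<m}\Big(1-\frac{\delta_j}{d_j}\Big)^2 .$$
With $\chi(z)=\min\{1,(4z-1)_+\}$ we have the partition of unity
$$1=\sum_{m<\nu}\big[\chi(\Lambda_m)-\chi(\Lambda_{m-1})\big]+\big[1-\chi(\Lambda_{\nu-1})\big].$$
The $m$th term of the sum is at most $\gamma_m(y_m)$, and it vanishes unless $\Lambda_{m-1}<1/2$ and $\Lambda_m>1/4$. The final term vanishes unless $\Lambda_{\nu-1}<1/2$.

Since $\sqrt{w_j}\le d_j$, the condition $\Lambda_{m-1}<1/2$ implies $\Pi_m\ge1/4$. The condition $\Lambda_m>1/4$ implies $\sum_{j\le m}\delta_j\ge u_m$, and hence
$$\sum_{j\le m}y_j\le\sum_{j<m}s_j+\min\{y_m,s_m-u_m\}.$$
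Therefore, for all $y_j\le s_j$,
$$\begin{aligned}\mathbf 1\Big\{\sum_jy_j\ge x\Big\}\le{}&4\sum_{m<\nu}\Pi_m\,\gamma_m(y_m)\,\mathbf 1\Big\{\min\{y_m+u_m,s_m\}+\sum_{j>m}y_j\ge x_m+u_m\Big\}\\&+4\,\Pi_\nu\,\mathbf 1\Big\{\sum_{j\ge\nu}y_j\ge x_\nu\Big\}.\end{aligned}$$

Now take the expectation and the supremum over $\mathcal P_j$, one coordinate at a time, in the order in which the operators act. The left side becomes $B(x)$. On the right we treat each term separately, since suprema are subadditive. Nonnegative factors not involving the current coordinate come out.

In the $m$th term, a coordinate $j<m$ contributes $\mathrm E(Z/d_j)^2=p_j$ by (4). When $m<\nu$, coordinate $m$ is handled by (6). Every other coordinate contributes its operator $\mathcal A_j$. We obtain
$$B(x)\le48\sum_{m<\nu}q_mP_mB_m(x_m+u_m)+4P_\nu B_\nu(x_\nu).\tag{8}$$

*Step 4: summation.* Theorem A.1 states that, for $R\ge4\sqrt v$, $0<u\le R$ and all real $z$,
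$$B(z)\le200\,(R/u)^2\big[Q(z)+\Pr(T\ge z-u)\big].\tag{9}$$
For $m<\nu$, apply it to the variables $m,\dots,n$ with $z=x_m+u_m$, $u=u_m$ and $R=4\sqrt{580\,\ell\,w_m}$. The bracket is at most $2Q_m(x_m)$. By (7),
$$P_mB_m(x_m+u_m)\le\min\{P_m,\ C\ell\,Q(x)\}.$$
The indices with $P_m\ge e^{-\ell}$ form an initial segment. Their $q_m$ sum to at most $\ell+1$, because $P_m\le\exp(-\sum_{j<m}q_j)$. Over the remaining indices, the numbers $q_mP_m=P_m-P_{m+1}$ sum to at most $e^{-\ell}\le Q(x)$. So the sum in (8) is at most $C\ell^2Q(x)$.

If $\nu=n+1$, the last term of (8) is at most $4Q(x)$ by (7). Otherwise apply (9) to the variables $\nu,\dots,n$ with $z=x_\nu$, $R=4\sqrt{v_\nu}$ and $u^2=v_\nu/(580\,\ell)\ge w_\nu$. By Theorem B.1 with $L=\ell$, the bracket is at most $3Q_\nu(x_\nu)+e^{-\ell}$. Hence $P_\nu B_\nu(x_\nu)\le C\ell\,Q(x)$. This proves the upper bound in (2).

The lower bound in (2) is Theorem C.1. Finally, $V\le C\ell^2e^{-\ell}$ implies $\ell\le C\ln(e/V)$, so (2) gives (3). ∎

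In particular, $\ln B/\ln V\to1$ and $\ln Q/\ln V\to1$ whenever $V\to0$, however $n$, $x$ and the parameters vary. The conditioning in Step 1 also shows that the upper bounds hold for martingale differences whose conditional laws lie in $\mathcal P_i$.

Our constant $C$ is large, so numerical work should use $B$, which involves no constant. Rounding the argument up to a grid of mesh $\Delta$ after each step gives a number between $B(x)$ and $B(x-n\Delta)$. This requires only finitely many univariate moment problems.

There is a counterpart for floors.

**Theorem 2.3.** *Suppose that $X_i\ge L_i$ in place of $X_i\le M_i$, and put $s_i=\mu_i-L_i$. Then Theorem 2.2 holds for $\Pr(S\le-x)$, with $V(x)$ the supremum of that probability.*

*Proof.* Apply Theorem 2.2 to $-X_1,\dots,-X_n$. ∎

## 3. Comparisons for homogeneous random variables

In the setting of Theorem 2.1, the threshold is an atom of $T$ when $\delta=1$. At such thresholds it is known that $\mathrm{Be}(x)\le\frac{e^2}2\Pr(T\ge x)$; see the proof of [3, Theorem 1.1]. Since $\Pr(T\ge x)\le V(x)$, the chain (1) gives
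$$V(x)\le B(x)\le\mathrm{Be}(x)\le\frac{e^2}{2}V(x).$$
So $B$ loses no logarithm here, and no bound can improve on Bentkus's by more than a constant. The situation changes once the parameters differ.

## 4. Comparisons for heterogeneous random variables

**Theorem 4.1.** *Let $0<\varepsilon\le1/10$, $n=2$, $(s_1,\sigma_1)=(1,\varepsilon)$, $(s_2,\sigma_2)=(3/2,\varepsilon^2)$ and $x=1+\varepsilon$. Then*
$$\frac{\varepsilon^4}{(1+\varepsilon^2)^2}\le V(x)\le B(x)\le2\varepsilon^4,\qquad\text{whereas}\qquad \mathrm{Je}(x,\lambda)\ge\mathrm{Be}(x)\ge\frac{\varepsilon^2}{17}.$$

*Proof.* For the lower bound on $V$, use centred two-point laws with upper values $1$ and $\varepsilon$.

Suppose $y_1\le1$ and $y_1+y_2\ge x$. If $y_1\le\varepsilon$, then $y_2\ge1$. Otherwise $y_1y_2\ge y_1(1+\varepsilon-y_1)\ge\varepsilon$. In both cases
$$1\le y_2^2+\varepsilon^{-2}y_1^2y_2^2,\tag{10}$$
which gives $B(x)\le2\varepsilon^4$.

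The variable $T$ has mass $p_1q_2$ at $x-\alpha$, where $0<\alpha\le1.001\varepsilon$. It has mass $q_1p_2$ at $x+\beta$, where $\beta\ge0.39$. The Cauchy–Schwarz inequality, applied to $1\le(1-\alpha/u)_++(\alpha/\beta)(1+\beta/u)$, gives
$$\frac1{\mathrm{Be}(x)}\le\frac1{p_1q_2}+\frac{\alpha^2}{q_1p_2\beta^2}\le\frac{17}{\varepsilon^2}.\qquad∎$$

Truncation does not remove this loss in general. Add a third variable with the parameters of the first, and take $x=2+\varepsilon$. Conditioning on $\xi_3=1$ gives $\mathrm{Be}(x)\ge\varepsilon^4/18$. Truncating any $Y_i$ below its ceiling adds a term whose worst-case value is at least $p_i\ge\varepsilon^4/3$.

On the other hand, reaching $x$ forces one of $y_1,y_3$ to be at least $1/4$, and the other one then satisfies (10) together with $y_2$. Hence $B(x)\le64\varepsilon^6$.

The next result shows that the factor $1/\ell$ in (2) is sharp and that (3) needs at least one logarithm.

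**Theorem 4.2.** *There is a sequence of examples with $V\to0$ and $\min\{B,Q\}\ge cV\ln(e/V)$.*

*Proof.* Let $n=k+1$, $x=3$ and $\eta=8^{-k}$. For $j\le k$ take $s_j=3-2^{-j}$ and $\sigma_j^2=\eta4^{-j}$. Take $s_n=1$ and $\sigma_n=2^{-k}$.

With probability at least $c\eta4^{-j}$, the index $j$ is the only one among the first $k$ with $\xi_j=1$. Then $\theta_1+\dots+\theta_k$ and $T$ are both at least $3-2^{1-j}$. In this event $\Phi(x-T)\ge4^{j-k}/4$ if $\xi_n=0$, and $\Pr(\xi_n=0)\ge4/5$. Also, the two-point law in $\mathcal P_n$ with upper value $2^{1-j}$ closes the gap with probability at least $4^{j-k}/5$. Summing over $j$ gives $\min\{B,Q\}\ge ck\,32^{-k}$.

Now consider independent variables with $S\ge3$. One possibility is $\sum_{j\le k}\min\{Y_j,1/2\}\ge2$. By Theorem 1.1 with $s=1$, this has probability at most $2\eta^2$. Otherwise $Y_j>1/2$ and $S-Y_j\ge2^{-j}$ for some $j\le k$. By independence and Chebyshev's inequality, this has probability at most
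$$\sum_{j\le k}4\eta4^{-j}\big[\Pr(Y_n\ge2^{-j-1})+4^{j+1}\eta\big]\le4\eta\,(6\sigma_n^2+4k\eta).$$
Thus $V\le C\,32^{-k}$, and the claim follows because $z\ln(e/z)$ increases on $(0,1]$. ∎

## 5. An application to portfolio risk

Let the $X_i$ be independent payoffs with floors $L_i$, and fix a target $\tau$ with $\max_iL_i\le\tau<\min_i\mu_i$. For an allocation $\alpha_i\ge0$ with $\sum_i\alpha_i=1$, let $V_\alpha$ be the worst-case probability that $\sum_i\alpha_iX_i\le\tau$. Let $B_\alpha$ be the bound of Theorem 2.3, omitting investments with $\alpha_i=0$.

If $\hat\alpha$ minimizes $B_\alpha$ over some set of allocations, then by (3)
$$V_{\hat\alpha}\le C\,V_\alpha\ln^3(e/V_\alpha)\qquad\text{for every }\alpha\text{ in the set.}$$
Minimizing the bound therefore nearly minimizes the actual worst-case risk.

The earlier bounds can rank portfolios wrongly. Consider two portfolios with mean 250, floors 0 and a shortfall level of 149.

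- The first holds two investments, with means 100 and 150 and standard deviations 1 and 0.01. This is Theorem 4.1, rescaled, with $\varepsilon=0.01$. Bentkus's bound exceeds $5.8\times10^{-6}$, while $B\le2\times10^{-8}$.
- The second holds one investment with standard deviation 0.2. Here $V$, $B$ and $\mathrm{Be}$ all equal Cantelli's bound $0.04/(0.04+101^2)\approx3.9\times10^{-6}$.

Bentkus's bound selects the second portfolio, whose worst-case risk is more than 190 times larger. The bound $B$ selects the first.

## 6. Conclusions

For arbitrary means, variances and ceilings, the worst-case tail of an independent sum equals, up to logarithmic factors, a Bernoulli tail corrected by one partial jump. The bound $B$ dominates those of Jebara and Bentkus and has the correct exponent uniformly in all parameters. We have not found the best power of the logarithm in (3). It lies between 1 and 3.

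## Appendix A. A bound at one scale

The test function in Theorem 1.3 is unbounded, so it overcharges rare large jumps. We cap it and track the large jumps separately. The separation of large and small jumps goes back to Fuk and Nagaev [7].

**Theorem A.1.** *If $R\ge4\sqrt v$ and $0<u\le R$, then for every real $x$*
$$B(x)\le200\,(R/u)^2\big[Q(x)+\Pr(T\ge x-u)\big].$$

*Proof.* Scale so that $R=1$ and $v\le1/16$. Call $i$ *light* if $s_i\le1$ and *heavy* otherwise, and let $H$ be the set of heavy indices. For $i\in H$ we have $w_i\le2\sigma_i^2$, so
$$e^2\sum_{i\in H}w_i\le1.\tag{11}$$
For an index set $I$, write $a_I$, $d_I$ and $T_I$ for the sums of $a_i$, $d_i$ and $\theta_i$ over $I$, and put $p_I=\prod_{i\in I}p_i$.

Let $g$ be the $C^1$ function that vanishes on $(-\infty,0]$ and has $g''=2$ on $(0,2)$, $g''=-2$ on $(2,4)$ and $g''=0$ afterwards. It is nondecreasing, equals $z_+^2$ for $z\le2$, and is at most $8$.

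*One variable.* For light $i$ and $Y\in\mathcal P_i$,
$$\mathrm Eg(y+Y)\le(1+2\sigma_i^2)\,\mathrm Eg(y+\theta_i).\tag{12}$$
For $y\le1$ this follows from (5). For $y>1$, both expectations are within $\sigma_i^2$ of $g(y)$, and $\mathrm Eg(y+\theta_i)\ge\mathrm E(1+\theta_i)_+^2\ge1$.

For $b\le1$ we have $D_bg(z)\le D_1g(z)+2g(z)$. When $z\le1$, this holds because $g''$ is nondecreasing on $(-\infty,2)$. When $z>1$, it holds because $|g''|\le2$ and $g(z)\ge1$. Since $D_1g(z)=g(z+1)-g(z)-g'(z)$, it follows that for heavy $i$ and $b\le1$
$$g(z+b)\le g(z)+g'(z)\,b\,(1-b/d_i)+b^2\big[g(z+1)+g(z)\big].\tag{13}$$

Let $G$ be the tail function of a finite measure $\kappa$ with bounded support, and put
$$\hat G(y)=\int g(y+r)\,\kappa(dr)=\int_0^4G(t-y)\,g'(t)\,dt\le8\,G(-y).$$
Inequalities (12) and (13) are linear and translation invariant, so $\hat G$ satisfies them too.

For heavy $i$, let $\Gamma=\sup_{1\le c\le d_i}c^{-2}\hat G(z+c)$. Then for all $b\le d_i$,
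$$\hat G(z+b)\le\hat G(z)+\hat G'(z)\,b\,(1-b/d_i)+b^2\big[\Gamma+\hat G(z)\big].$$
For $b\le1$ this follows from (13). For $1\le b\le d_i$ the left side is at most $b^2\Gamma$ and the other terms are nonnegative. Substitute $z=y-a_i$ and $b=Y+a_i$. By (4) the middle term has mean zero, so
$$(\mathcal A_i\hat G)(y)\le(1+2\sigma_i^2)\Big[\hat G(y-a_i)+w_i\sup_{1\le c\le d_i}c^{-2}\hat G(y-a_i+c)\Big].\tag{14}$$

*Iteration.* Let $h(c)=c^{-2}$ for $c\ge1$ and $h(c)=e^{2(1-c)}$ for $0\le c\le1$. Then $\ln h$ is convex and $2$-Lipschitz, and $h(c)\le\min\{e^2,c^{-2}\}$. For $I\subseteq H$ define
$$\psi_I(r)=\max\Big\{\prod_{i\in I}w_ih(c_i):\ 0\le c_i\le d_i,\ \sum_{i\in I}c_i\ge r\Big\},$$
with $\psi_I(r)=0$ for $r>d_I$. For any index set $K$ let
$$G_K(r)=\mathrm E\sum_{I\subseteq H\cap K}\psi_I\big(r+a_{H\cap K}-T_{K\setminus H}\big).$$
Then $\hat G_\emptyset=g$. For $i\notin K$ we have $\mathcal A_i\hat G_K\le(1+2\sigma_i^2)\hat G_{K\cup\{i\}}$. For light $i$ this is (12). For heavy $i$ it follows from (14) and $w_ih(c)\psi_I(r-c)\le\psi_{I\cup\{i\}}(r)$.

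Since $\mathbf 1\{y\ge x\}\le u^{-2}g(y-x+u)$, we conclude that
$$B(x)\le8e^{2v}u^{-2}\,\mathrm E\sum_{I\subseteq H}\psi_I(r-u),\qquad r=x+a_H-T_{H^c}.\tag{15}$$

*Reduction to one partial jump.* Fix the light $\xi_i$, and hence $r$. If $A$ is the set of heavy indices with $\xi_i=1$, then $x-T=r-d_A$. Write $\Phi_A$ for the function $\Phi$ in this configuration.

Raising the coordinates $c_i$ by a total of at most $u\le1$ decreases their product of weights by a factor of at most $e^2$. Also $w_ih(d_i)=p_i$. Hence
$$\psi_I(r-u)\le e^2\psi_I(r)+e^2p_I\,\mathbf 1\{0<r-d_I\le u\}.$$

When $r\le d_I$, the number $\psi_I(r)$ is the maximum of a convex function over a polytope, so it is attained at a vertex. At a vertex, all coordinates but at most one equal $0$ or $d_i$. If there is an exceptional coordinate, then $\sum c_i=r$.

Let $A$ and $D$ be the sets of coordinates equal to $d_i$ and to $0$. There are two cases.

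- If $I=A\cup D$, then $d_A\ge r$ and $\psi_I(r)=p_A\prod_{j\in D}(e^2w_j)$.
- If $I=A\cup D\cup\{i\}$, then $0<r-d_A<d_i$ and there is an extra factor $w_ih(r-d_A)$.

The data $(A,D)$ or $(A,D,i)$ determine $I$. By (11), summing over $D$ gives a factor of at most $e$. By (11) and the bounds on $h$, for $b>0$,
$$\sum_{i\in H\setminus A:\ d_i\ge b}w_ih(b)\le\Phi_A(b).$$
Therefore
$$\sum_{I\subseteq H}\psi_I(r-u)\le e^3\sum_{A\subseteq H}p_A\big[\Phi_A(r-d_A)+\mathbf 1\{r-d_A\le u\}\big].$$
For heavy $i$ we have $1/q_i=1+\sigma_i^2/s_i^2\le e^{\sigma_i^2}$. So $p_A$ is at most $e^v$ times the probability of the configuration $A$. Insert this in (15) and use $8e^{3+3/16}<200$. ∎

## Appendix B. Moving the threshold

We first record a simple fact. If $L\ge1$, $c_i\in[0,1]$ and $\sum_iq_ic_i\ge4L$, then the exponential Markov inequality gives
$$\Pr\Big(\sum_ic_i(1-\xi_i)<1\Big)\le e\prod_i\Big(1-\frac{q_ic_i}2\Big)\le e^{-L}.\tag{16}$$

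The second case of the next proof is a local tail inequality of the kind studied in [4, 11]. It uses the zero-bias identity of Goldstein and Reinert [8].

**Theorem B.1.** *Let $L\ge1$ and $u>0$. If $\max_iw_i\le u^2$ and $v\ge580Lu^2$, then $\Pr(T\ge x-u)\le2Q(x)+e^{-L}$ for every real $x$.*

*Proof.* Scale so that $u=1$. Suppose first that $\sum_{d_i\ge1}\sigma_i^2\ge4L$. By (16) with $c_i=w_i\mathbf 1\{d_i\ge1\}$, we have $\Phi(1)=1$ except with probability at most $e^{-L}$. The claim follows since $\Phi$ is nonincreasing.

Otherwise $T'=\sum_{d_i<1}\theta_i$ has variance $v'\ge576L$. Put $F(r)=\Pr(T'\ge r)$ and $f(y)=\min\{3,(y-r+2)_+\}$. Conditioning on all summands but one gives
$$\mathrm E[T'f(T')]=\sum_{d_i<1}\sigma_i^2\,\mathrm E\,\frac{f(T'-\theta_i+s_i)-f(T'-\theta_i-a_i)}{d_i}.$$
Each quotient is nonnegative, and equals $1$ when $r-1\le T'<r$. Thus
$$v'\,[F(r-1)-F(r)]\le\mathrm E[T'f(T')]\le\frac{v'}4F(r-2)+3\,\mathrm E\Big(T'-\frac{v'}{12}\Big)_+ .$$
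Since $e^y\le1+y+y^2$ for $y\le1$, we have $\mathrm Ee^{T'/24}\le e^{v'/576}$. So the last expectation is at most $24e^{-v'/288+v'/576}\le24e^{-L}$. Hence, for every $r$,
$$F(r-1)\le F(r)+\tfrac14F(r-2)+\tfrac18e^{-L}.$$

Let $\Delta=\sup_r[F(r-1)-2F(r)]$, which is finite. Substituting $F(r-2)\le2F(r-1)+\Delta$ gives $\Delta\le\Delta/2+e^{-L}/4$. Thus $F(r-1)\le2F(r)+e^{-L}$ for all $r$. Now condition on $T-T'$ and use $\Pr(T\ge x)\le Q(x)$. ∎

## Appendix C. The lower bound

**Theorem C.1.** *If $0<x\le\sum_is_i$, then $Q(x)\le C\,V(x)\ln(e/Q(x))$.*

*Proof.* Write $Q=Q(x)$, $V=V(x)$, $b=x-T$ and $L=\ln(74/Q)$. Note that $\Pr(T\ge x)\le V$.

*Splitting $Q$.* For $z>0$ let $\pi_i(z)=\min\{1,w_i/z^2\}\,\mathbf 1\{z\le d_i\}$. These functions are nonincreasing and left-continuous, and
$$\Phi(z)=\min\Big\{1,\sum_i(1-\xi_i)\pi_i(z)\Big\}.$$

If $\sum_iq_i\le4L$, put $c_i=1$ for all $i$. Otherwise let $z_0$ be the largest $z$ with $\sum_iq_i\pi_i(z)\ge4L$, and choose $c_i\in[\pi_i(z_0+),\pi_i(z_0)]$ with $\sum_iq_ic_i=4L$. Then $\min\{c_i,\pi_i(z)\}$ equals $\pi_i(z)$ for $z>z_0$ and equals $c_i$ for $z\le z_0$. Using (16) in the latter range, we get in both cases
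$$Q\le V+e^{-L}+\sum_i\mathrm E\big[(1-\xi_i)\min\{c_i,\pi_i(b)\};\,b>0\big],\qquad\sum_iq_ic_i\le4L.$$

Let $J=\{i:c_i>4p_i\}$. For $i\in J$ we have $q_i>3/4$, so $\sum_{i\in J}c_i\le8L$ and $\rho_i:=\sigma_i/\sqrt{c_i}\le s_i$. Put $k_i=\min\{L,\ln(s_i/\rho_i)\}$. Let $\zeta_i>0$ have the tail function
$$F_i(z)=\Pr(\zeta_i\ge z)=\min\{1,\rho_i^2/z^2\}\,\mathbf 1\{z\le\rho_ie^{k_i}\}\qquad(z>0).$$
Then $\zeta_i\le s_i$ and $\mathrm E\zeta_i^2=\rho_i^2(1+2k_i)$.

If $i\notin J$ or $z>s_i$, then $\min\{c_i,\pi_i(z)\}\le4\min\{c_i,p_i\}\mathbf 1\{z\le d_i\}$. For $i\in J$ this uses $w_i/s_i^2=p_i/q_i^2\le4p_i$. If $i\in J$ and $z\le s_i$, then $w_i\le2\sigma_i^2$ gives $\min\{c_i,\pi_i(z)\}\le2c_i[F_i(z)+e^{-2L}]$. Therefore
$$Q\le V+17e^{-L}+4U_1+2U_2,\tag{17}$$
where
$$U_1=\sum_i\min\{c_i,p_i\}\Pr(\xi_i=0,\ 0<b\le d_i),\qquad U_2=\sum_{i\in J}c_i\,\mathrm E\big[(1-\xi_i)F_i(b);\,b>0\big].$$

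*Full jumps.* As in the Margulis–Russo formula,
$$\mathrm E[(\xi_i-p_i)\mathbf 1\{T\ge x\}]=p_i\Pr(\xi_i=0,\ 0<b\le d_i).$$
Thus $U_1=\mathrm E[N_1\mathbf 1\{T\ge x\}]$ with $N_1=\sum_i\min\{1,c_i/p_i\}(\xi_i-p_i)$. The summands of $N_1$ are centred, are at most $1$, and have total variance at most $4L$. Hence $\mathrm Ee^{N_1}\le e^{4L}$. Since $N_1\le5L+e^{N_1-5L}$,
$$U_1\le5LV+e^{-L}.\tag{18}$$

*Partial jumps.* Put $\varepsilon=1/(12L)$, and for $i\in J$ put $\eta_i=2\varepsilon(1+2k_i)\le1/2$. Define independent variables as follows. For $i\notin J$, let $Y_i$ have the law of $\theta_i$. For $i\in J$, let $Y_i$ have the mixed law
$$Y_i=\begin{cases}\theta_i&\text{with probability }1-\eta_i,\\ \zeta_i&\text{with probability }\varepsilon c_i,\\ -\zeta_i&\text{with probability }\varepsilon c_i,\\ 0&\text{with probability }\eta_i-2\varepsilon c_i.\end{cases}$$
Since $2\varepsilon c_i\mathrm E\zeta_i^2=\eta_i\sigma_i^2$, each $Y_i$ has a law in $\mathcal P_i$.

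Label $i$ *high* if its $\theta_i$ branch is used and gives $s_i$. Label it *low* if that branch gives $-a_i$ or the branch $0$ is used. For $i\in J$, these labels have probabilities at least $p_ie^{-2\eta_i}$ and $q_i-2\varepsilon c_i\ge q_ie^{-8\varepsilon c_i}$, respectively.

Take a configuration $\xi$ with $b>0$ and an index $i\in J$ with $\xi_i=0$. Consider the event that $Y_i$ uses the branch $\zeta_i$, that $\zeta_i\ge b$, and that every other $j$ is high or low according as $\xi_j=1$ or $0$. These events are disjoint for distinct pairs $(\xi,i)$, and each implies $\sum_jY_j\ge x$. The probability of such an event is at least
$$\Pr(\xi)\,\varepsilon c_iF_i(b)\,\exp(-4\varepsilon N_2-64\varepsilon L),\qquad N_2=\sum_{j\in J}(1+2k_j)\xi_j .$$
When $N_2\le24L$, the exponential is at least $e^{-14}$.

Moreover $p_je^{2k_j}\le p_js_j^2/\rho_j^2\le c_j$, so $\mathrm Ee^{N_2}\le\exp(e\sum_{j\in J}c_j)\le e^{22L}$. Thus $\Pr(N_2>24L)\le e^{-2L}$, and such configurations contribute at most $8Le^{-2L}$ to $U_2$. Summing over the other configurations gives
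$$U_2\le12e^{14}LV+8e^{-L}.\tag{19}$$

By (17), (18) and (19), $Q\le CLV+37e^{-L}=CLV+Q/2$. Since $L\le5\ln(e/Q)$, the theorem follows. ∎

## References

1. A. M. Barlow and C. Sherlock. Fast return-level estimates for flood insurance via an improved Bennett inequality for random variables with differing upper bounds. arXiv:2311.10001.
2. G. Bennett. Probability inequalities for the sum of independent random variables. *J. Amer. Statist. Assoc.* 57:33–45, 1962.
3. V. Bentkus. On Hoeffding's inequalities. *Ann. Probab.* 32:1650–1673, 2004.
4. L. Devroye and G. Lugosi. Local tail bounds for functions of independent random variables. *Ann. Probab.* 36:143–159, 2008.
5. M. L. Eaton. A probability inequality for linear combinations of bounded random variables. *Ann. Statist.* 2:609–614, 1974.
6. X. Fan, I. Grama and Q. Liu. Sharp large deviation results for sums of independent random variables. arXiv:1206.2592.
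7. D. Kh. Fuk and S. V. Nagaev. Probability inequalities for sums of independent random variables. *Theory Probab. Appl.* 16:643–660, 1971.
8. L. Goldstein and G. Reinert. Stein's method and the zero bias transformation with application to simple random sampling. *Ann. Appl. Probab.* 7:935–952, 1997.
9. W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58:13–30, 1963.
10. T. Jebara. A refinement of Bennett's inequality with applications to portfolio optimization. arXiv:1804.05454.
11. N. Keller and O. Klein. Biased halfspaces, noise sensitivity, and local Chernoff inequalities. *Discrete Analysis* 2019:13.
12. B. Light. Concentration inequalities using higher moments information. arXiv:2006.05130.
13. Z. Ling. On Samuels' conjecture. arXiv:2608.18392.
14. I. Pinelis. On the Bennett–Hoeffding inequality. arXiv:0902.4058.
15. P. Strack and J. M. Westermann. Sharp tail bounds beyond twice the mean. arXiv:2608.06317.
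16. M. Talagrand. The missing factor in Hoeffding's inequalities. *Ann. Inst. H. Poincaré Probab. Statist.* 31:689–702, 1995.
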